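# DIMENSION OF STRUCTURAL MODELS OVER BINARY AND $r$-VALUED VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix a model of conditional independence structure, give $r$ states to some of its variables (at least one) and keep the others binary. The dimension of the set of distributions complying with the model is then a function of $r$. We determine which functions arise, up to an additive linear term. They are the running maxima of the dimensions of arbitrary systems of polynomial equations and positivity conditions in the unit cube that can be written down in time polynomial in $r$. The answer is the same for strictly positive distributions. In particular, the dimension can grow as $r^{\alpha+o(1)}$ exactly when $\alpha\ge1$ is the limit of a computable sequence of rational numbers. It can exceed the log-linear parameter count by any power of $r$, and its order of growth cannot be computed from a generator of the model.

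AMS classification: 62H05, 62R01, 68T30, 14P10.
Keywords: probabilistic model, dimension, positive distribution, growth exponent, universality.

## 1 INTRODUCTION

The dimension of a statistical model enters both the degrees of freedom of tests and the penalties used in model selection. In his paper on complexity of structural models, Studený [16, Section 4.2] considered the task of finding the dimension of a general conditional independence model, following the work of Settimi and Smith [15] on examples. He suggested that a small generating set of statements should help. Several questions arise. How does the dimension depend on the numbers of states? Does it grow like a polynomial, at least for positive distributions? Can its order of growth be read off a generator?

For Bayesian networks, and for positive distributions Markovian with respect to an undirected graph, the dimension is a polynomial which counts log-linear parameters. Marginal log-linear parametrizations extend this count to further classes of models [2, 14, 5]. Beyond these classes there are models with singularities [4], and distributions with zeros produce additional components [7, 9]. The implication problem is undecidable [12, 10], as was first shown in the presence of a binary variable [11]. Those constructions use distributions with zeros and do not concern dimension. We know of no earlier description of the possible rates of growth.

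In this paper we answer the three questions for models in which some variables have $r$ states and the rest are binary. Apart from a linear term, the dimension is subject only to the obvious restrictions (Theorem 1). For example, there is a model whose positive distributions form a set of dimension $r^{\pi}+O(r)$. Theorem 2 lists all growth exponents.

The idea of universality comes from Mnëv [13]; Boege [3] proved results of this kind for Gaussian conditional independence. A link between a logic of probabilistic independence and real computation appears in [8]. In our setting one finite list of statements has to serve for all $r$, it must have positive solutions, and its degenerate solutions must not contribute dimension.

The second section gives the definitions. In the third section we encode polynomial systems by equalities between probabilities of events. In the fourth we express these equalities by independence statements and prove the main theorem. The fifth section treats rates of growth, and the last one states what remains open.

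## 2 BASIC CONCEPTS

### 2.1 Structural models

DEFINITION 1 Let $N$ be a finite set of variables. A *statement* $A\perp B\mid C$ is a triplet of disjoint subsets of $N$ with $A,B\neq\emptyset$. A discrete distribution $P$ *satisfies* it if its marginals obey $P^{ABC}P^{C}=P^{AC}P^{BC}$. A *model* is a set $\mathcal M$ of statements, and $P$ *complies* with $\mathcal M$ if it satisfies all of them.

Fix a non-empty set $K\subset N$ of *wide* variables. Give $r\ge2$ states to each wide variable and two states to every other variable. Then $d(r)$ is the dimension of the set of distributions complying with $\mathcal M$, and $d^+(r)$ is the dimension of the set of strictly positive ones.

CONVENTION 1 Juxtaposition denotes union, and an empty condition $C$ is omitted. Dimension means dimension of a real semialgebraic set, with $\dim\emptyset=0$. We use the following standard facts [1]. The dimension of a finite union is the largest dimension of its members. The image under a semialgebraic map has at most the original dimension, with equality if the fibres are finite. Dimension is computable from a description with integer coefficients.

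For a list $\mathcal L$ of statements, $pos(\mathcal L)$ consists of the statements satisfied by all positive distributions satisfying $\mathcal L$. The semi-graphoid, graphoid and probabilistic closures of $\mathcal L$ lie between $\mathcal L$ and $pos(\mathcal L)$ [16]. Our main theorem holds for all four closures.

### 2.2 Uniform sequences

DEFINITION 2 A sequence of sets $\Sigma_m\subset[0,1]^{n_m}$, $m\ge2$, is *uniform* if an algorithm running in time polynomial in $m$ lists the unknowns $\xi_1,\dots,\xi_{n_m}$ and conditions defining $\Sigma_m$. Each condition is an inequality $\xi_i>0$ or a polynomial equation with integer coefficients, expanded into monomials. The *profile* of the sequence is
$$D(r)=\max_{2\le m\le r}\dim\Sigma_m .$$

LEMMA 1 For every $\mathcal M$ and $K$, both $d$ and $d^+$ are profiles of uniform sequences, and $d(r)\ge d^+(r)\ge|K|(r-1)$.

Proof: The complying distributions for $r=m$ form a uniform sequence, and so do the positive ones. It remains to see that their dimensions are non-decreasing. Split one state of every wide variable into two by means of independent fair coins. This is an injective linear map which preserves positivity and all statements. Finally, every product distribution complies with $\mathcal M$. □

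## 3 SYSTEMS OF EQUATIONS

This section replaces an infinite uniform sequence by one finite system.

### 3.1 Functional systems

DEFINITION 3 A *functional system* has $p$ arguments $k=(k_1,\dots,k_p)$ and finitely many unknown functions. Each unknown has a *scope* $I\subset\{1,\dots,p\}$, possibly empty, and depends only on $k_I$. There are finitely many conditions of two kinds:

1. polynomial equations with integer coefficients among the unknowns, required for all $k$;
2. equations $u(k_I)=\sum_{k_i}\mu_i(k_i)\,v(k_I,k_i)$, where $v$ has scope $I\cup\{i\}$ and $i\notin I$.

A *solution of size $r$* consists of distributions $\mu_1,\dots,\mu_p$ on $\{1,\dots,r\}$ and $[0,1]$-valued unknowns satisfying the conditions, where each $k_i$ ranges over the support $\Delta_i$ of $\mu_i$. It is *positive* if all $\mu_i$ are positive.

The solutions of size $r$ form a finite union of semialgebraic sets, one for each choice of supports. An inequality $f\ge g$ between $[0,1]$-valued expressions can be imposed by a new unknown equal to $f-g$, and an average can be named by a new unknown. These unknowns are determined by the others, so they do not affect dimension.

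LEMMA 2 For every uniform sequence there is a functional system with $p\ge3$ arguments such that

(i) its solutions of size $r$ have dimension at most $p(r-1)+D(r)+1$;

(ii) if $D(r)>0$, its positive solutions of size $r$ have dimension at least $p(r-1)+D(r)$.

Proof: We may assume that every condition defining $\Sigma_m$ has one of the forms
$$\xi_u=0,\qquad \xi_u=1,\qquad \xi_u>0,\qquad \xi_w=\xi_u\xi_v,\qquad 2\xi_w=\xi_u+\xi_v .$$
Indeed, write an equation with non-negative coefficients on both sides and divide it by a sufficiently large power of two. Evaluate both sides by products and means, naming the intermediate results. They lie in $[0,1]$ and are determined by the original unknowns. After adding unknowns set to zero, the unknowns are indexed by $\{1,\dots,m\}^a$ for a fixed $a$.

Consider the ordered structures of size $m\ge2$ with five relations listing the conditions of the five forms for $\Sigma_m$. This class is recognizable in polynomial time. By Fagin's theorem [6], every isomorphism-closed class of finite structures in NP consists of the reducts of the finite models of a first-order sentence with additional relation symbols. Let $\varphi$ be such a sentence for our class. Passing to Skolem normal form, we take $\varphi$ to be a conjunction of one universal sentence and sentences $\forall y_1\dots\forall y_{b-1}\exists y_b\,R(y_1,\dots,y_b)$.

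Treat equality as a relation symbol $E$, and add a real-valued symbol $\Xi$ of arity $a$. Let $p$ be at least the number of variables of $\varphi$ and at least three times every arity. For each symbol $R$ of arity $b$ and each $\mathbf i\in\{1,\dots,p\}^b$, introduce an unknown $R_{\mathbf i}$ whose scope is the set of entries of $\mathbf i$. Add an unknown $\delta$ of empty scope. Impose the following conditions.

(a) $R_{\mathbf i}(1-R_{\mathbf i})=0$ for relation symbols. Further, $E_{ii}=1$, $E_{ij}=E_{ji}$ and $E_{ij}E_{jl}(1-E_{il})=0$.

(b) $(R_{\mathbf i}-R_{\mathbf j})\prod_tE_{i_tj_t}=0$ for all symbols, including $\Xi$, and all $\mathbf i,\mathbf j$.

(c) The quantifier-free part of the universal sentence holds, written as a polynomial equation.

(d) For $i\ne j$, the average of $E_{ij}$ over $k_j$ is at least $\delta$. For each of the $\forall\exists$ sentences, the average of $R_{1\dots b}$ over $k_b$ is at least $\delta$.

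(e) $\Xi_{\mathbf i}\le\delta$ for all $\mathbf i$. Moreover, each of
$$\Xi_{\mathbf i}=0,\quad \Xi_{\mathbf i}=\delta,\quad \Xi_{\mathbf i}\ge\delta^2,\quad \delta\,\Xi_{\mathbf l}=\Xi_{\mathbf i}\Xi_{\mathbf j},\quad 2\Xi_{\mathbf l}=\Xi_{\mathbf i}+\Xi_{\mathbf j}$$
holds after both sides are multiplied by the unknown of the corresponding one of the five relations, with index $\mathbf i$ or $(\mathbf i,\mathbf j,\mathbf l)$.

To prove (i), fix the supports and the $\{0,1\}$-valued unknowns of the relation symbols. There are finitely many choices. If $\delta=0$, then all $\Xi_{\mathbf i}$ vanish and the solution is determined by the $\mu_i$. Suppose that $\delta>0$.

On the disjoint union of the $\Delta_i$, join $k_i$ to $k_j$ when $i\ne j$ and $E_{ij}(k_i,k_j)=1$. We claim that connected vertices from different parts are adjacent. Otherwise take a shortest path between two such vertices. By (a) it alternates between two parts, so it has at least four vertices $y_0,y_1,y_2,y_3,\dots$ By (d), $y_1$ has a neighbour $z$ in a third part. By (a), $z$ is adjacent to $y_0$ and $y_2$, and hence to $y_3$. Thus $y_0$ is adjacent to $y_3$, a contradiction.

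Let $U$ be the set of components and $\pi_i:\Delta_i\to U$ the natural maps. They are surjective by (d), so $m=|U|\le r$. By the claim, $E_{ij}=1$ exactly when $\pi_i(k_i)=\pi_j(k_j)$.

Next suppose that $(\mathbf i,k)$ and $(\mathbf j,k')$ give the same tuple of elements of $U$. Choose a tuple $\mathbf l$ of distinct indices occurring in neither $\mathbf i$ nor $\mathbf j$. Change both $k$ and $k'$ at these indices to the same representatives of that tuple. By (b),
$$R_{\mathbf i}(k)=R_{\mathbf l}(k)=R_{\mathbf l}(k')=R_{\mathbf j}(k').$$
So each symbol defines a function on a power of $U$.

By (c) and (d) we obtain a model of $\varphi$ of size $m$. By (e), $\xi=\Xi/\delta$ belongs to $\Sigma_m$. The solution is determined by $(\mu,\delta,\xi)$, which proves (i).

For (ii), choose $m\le r$ attaining $D(r)$, a model of $\varphi$ of size $m$, and a surjection of $\{1,\dots,r\}$ onto it. Take any positive $\mu_1,\dots,\mu_p$ and any $\xi\in\Sigma_m$. For sufficiently small $\delta>0$, pulling back the relations and $\delta\xi$ gives a solution. The pair $(\mu,\xi)$ is recovered from it by a semialgebraic map. □

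### 3.2 Event systems

DEFINITION 4 An *event system* consists of wide variables $K=\{K_1,\dots,K_p\}$, a finite set $S$ of binary *sources* $j$ with scopes $I_j$, and finitely many *conditions* $(G,H,I)$. Here $G,H\subset\Omega=\{0,1\}^S$ and $I\subset\{1,\dots,p\}$. A *solution* is a distribution of the form
$$P(k,x)=\prod_{i=1}^p\mu_i(k_i)\prod_{j\in S}\theta_j(k_{I_j})^{x_j}\bigl(1-\theta_j(k_{I_j})\bigr)^{1-x_j}\tag{1}$$
such that $P(G\mid k_I)=P(H\mid k_I)$ for every condition and every $k_I$ of positive probability.

In our systems some sources of empty scope are called *coins*. The remaining sources are divided into ordered *pairs*, and the pairs into *groups* of at least five. For $a\in\{0,1\}^2$, let $\bar a$ be obtained by changing both coordinates. Put $\gamma=1/32$. A solution is *regular* if

1. all $\mu_i$ are positive and all values of the $\theta_j$ lie in $[1/8,7/8]$;
2. given any $k$, the pairs of each group have a common distribution $q$, with $q(a)q(\bar a)=\gamma$ for all $a$.

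LEMMA 3 For every functional system there is an event system with the same $p$ and the following property. For each $r$, there is a semialgebraic map with finite fibres from its solutions to those of the functional system, and every positive solution of the latter is the image of a regular solution.

Proof: For every original unknown $u$, add an unknown $s$ of the same scope and the equation $u(1-u)=s^2$. This enforces $0\le u\le1$ over the reals. Write each unknown, including these, as $2\theta-\frac12$. The substitution preserves averaging conditions. Give each $\theta$ a partner $\theta'$ of the same scope, with
$$\theta(1-\theta)\,\theta'(1-\theta')=\gamma .$$
There are at most two choices for each value of $s$ and of $\theta'$. If we choose $s\ge0$, every $\theta$ lies in $[1/4,3/4]$. The equation then requires $\theta'(1-\theta')$ to be a number in $[1/8,1/6]$, so it has a root in $[1/8,7/8]$.

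For each $(\theta,\theta')$ take a sufficiently large group of pairs. Conditions $P(x_j=1\mid k)=P(x_{j'}=1\mid k)$ make all first members have the same parameter $\theta$, and all second members the same parameter $\theta'$. Take sufficiently many coins, with conditions $P(x_j=1)=P(x_j=0)$. An averaging condition becomes $P(x_j=1\mid k_I)=P(x_{j'}=1\mid k_I)$, where $j,j'$ represent its two unknowns.

Finally, write each polynomial equation as $\Phi=\Psi$, where each side is a sum of at most $2^b$ monomials with coefficient one, repetitions allowed. Assign sources to the factors of each monomial, using different sources for repeated factors. Let $G$ be the event that $b$ coins show the number of a monomial of $\Phi$ and all sources assigned to that monomial equal $1$. Then $P(G\mid k)=2^{-b}\Phi$. Define $H$ from $\Psi$ in the same way and require $P(G\mid k)=P(H\mid k)$.

The required map reads off the $\mu_i$ and the original unknowns. □

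## 4 INDEPENDENCE STATEMENTS

Fix an event system from Lemma 3. No list of statements can force its conditions outright, since product distributions satisfy every list. We first construct *blocks* of binary variables, each of which either enforces all the conditions or transmits no information about the sources. We then force all dependence between $K$ and the sources to be transmitted by blocks.

### 4.1 Blocks

DEFINITION 5 A *block* contains variables $X,F,Z$ and four *satellites* $Y_{G,1},\dots,Y_{G,4}$ for every event $G\subset\Omega$. A *test* is a quadruple of distinct satellites together with a *context* $\Gamma$. We use the following tests:

- all quadruples whose events satisfy $G_1\cap G_2=G_3\cap G_4$, with $\Gamma=S$;
- for every condition $(G,H,I)$, the quadruple $(Y_{G,1},Y_{\Omega,2},Y_{H,3},Y_{\Omega,4})$, with $\Gamma=K_I$.

The block also contains a variable $W$ for each test and a variable $V$ for each satellite. All its variables take values $\pm1$. Its statements are as follows.

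(B1) $U\perp S$ for every single variable $U$ of the block.

(B2) $XF\perp S$ and $F\perp Z\mid XS$.

(B3) For a satellite $Y$ of the event $G$:

- $X\perp Y\mid S$ if $G=\emptyset$;
- $XY\perp S$ and $X\perp F\mid Y$ if $G=\Omega$;
- $XY\perp S\setminus\{j\}\mid j$ and $X\perp F\mid Y$ if $G$ is a half-cube $\{x_j=b\}$.

(B4) For a test $(Y_1,Y_2,Y_3,Y_4;\Gamma)$ with variable $W$, and for both $(Y,Y')=(Y_1,Y_2)$ and $(Y,Y')=(Y_3,Y_4)$:
$$Y\perp Y'\mid X\Gamma,\quad Y\perp Y'\mid W\Gamma,\quad X\perp W\mid Y\Gamma,\quad X\perp W\mid Y'\Gamma .$$

(B5) For a satellite $Y$ with variable $V$, and one fixed other satellite $Y'$ of the same event:
$$Y\perp Y'\mid XS,\quad Y\perp Y'\mid VS,\quad V\perp Y'\mid XS,\quad VY\perp S,\quad VX\perp S .$$

LEMMA 4 Let $P$, not necessarily positive, satisfy (B1)–(B5), and let the block be independent of $K$ given $S$. Then either $FZ\perp S$, or $P$ satisfies all conditions of the event system after the two values of some sources are interchanged.

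Proof: Let $\tilde U$ be the standardization of a block variable $U$ to mean zero and variance one, with $\tilde U=0$ if $U$ is constant. Each $U$ is independent of $SK$, so the standardization stays valid after conditioning on $S$ or on $K_I$. For $\Gamma=S$ or $\Gamma=K_I$, possibly empty, put $\rho_{UV}=\mathrm E[\tilde U\tilde V\mid\Gamma]$. Only values of $\Gamma$ with positive probability are considered. We have
$$\rho_{UV}(k_I)=\sum_xP(x\mid k_I)\,\rho_{UV}(x).\tag{2}$$
Since $V$ is binary, $\mathrm E[\tilde U\mid V\Gamma]=\rho_{UV}\tilde V$. Hence, for any three block variables,
$$U\perp W\mid V\Gamma\quad\Longrightarrow\quad\rho_{UW}=\rho_{UV}\rho_{VW}.\tag{3}$$

By (B2), $\rho_{XF}$ is constant. If it is zero, then $\rho_{FZ}(x)=0$ for all $x$ by (3). Uncorrelated binary variables are independent, so (B1) gives $FZ\perp S$. Suppose from now on that $\rho_{XF}\ne0$, and write $g_Y=\rho_{XY}$.

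The statements (B4) give
$$\rho_{XW}^2=g_Yg_{Y'}\,\rho_{YW}\rho_{Y'W}=g_Yg_{Y'}\,\rho_{YY'}=(g_Yg_{Y'})^2 .$$
Thus every test yields, in its own context,
$$|g_{Y_1}g_{Y_2}|=|g_{Y_3}g_{Y_4}|.\tag{4}$$

If $Y$ belongs to $\Omega$ or to a half-cube, then $X\perp F\mid Y$ shows by (3) and (2) that $g_Y(x)\ne0$ for some $x$. For the four satellites of $\Omega$, the functions $g_Y$ are therefore non-zero constants. Applying (4) to them in all orders shows that they have a common absolute value $\lambda>0$.

By (4) again, $h_G(x)=|g_{Y_{G,t}}(x)|/\lambda$ does not depend on $t$, and $h_Gh_H=h_{G\cap H}$. In particular, each $h_G$ has values in $\{0,1\}$. Also $h_\emptyset=0$ by (B3).

The functions $h_{\{x_j=0\}}$ and $h_{\{x_j=1\}}$ depend only on $x_j$. Neither vanishes identically, and their product is zero. After possibly interchanging the values of $j$, they are the indicators of their events. Taking products gives $h_{\{x\}}(x)=1$, and so
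$$h_G(x)=h_{G\cap\{x\}}(x)=1_G(x).$$

It remains to control signs. From (B5) and (3) we get $g_Yg_{Y'}=\rho_{YV}\rho_{VX}\,g_{Y'}$, where $\rho_{YV}\rho_{VX}$ is constant. So $g_Y(x)=\pm\lambda1_G(x)$, with a sign independent of $x$. By (2), $|g_Y(k_I)|=\lambda P(G\mid k_I)$. For a test of the second kind, (4) now reads $P(G\mid k_I)=P(H\mid k_I)$. □

LEMMA 5 There is $\varepsilon>0$, depending only on the event system, with the following property. For every regular solution $P$ and every $j\in S$, there is a positive conditional distribution of the block given $x$, not depending on $k$, such that (B1)–(B5) hold and
$$\mathrm E[FZ\mid x]=\varepsilon^3(2x_j-1).$$

Proof: Give the block the density $1+\sum c_{UV}(x)\,uv$ with respect to the uniform distribution, where the sum is over unordered pairs of its variables. Given $x$, every variable is then uniform, and three variables have the density
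$$1+c_{UV}uv+c_{VW}vw+c_{UW}uw .$$
If $c_{UW}=c_{UV}c_{VW}$, this equals $(1+c_{UV}uv)(1+c_{VW}vw)$, so $U$ and $W$ are independent given $V$ and $x$. The same holds given $k_I$, with the coefficients averaged over $P(x\mid k_I)$.

For a satellite $Y$ of $G$ put $g_Y=\varepsilon1_G(x)$. Choose the following coefficients and set all others to zero.

- $c_{XY}=g_Y$, and $c_{YY'}=g_Yg_{Y'}$ for any two distinct satellites.
- $c_{XF}=\varepsilon^2$, $c_{XZ}=\varepsilon(2x_j-1)$ and $c_{FZ}=\varepsilon^3(2x_j-1)$.
- $c_{FY}=\varepsilon/P(G)$ if $G$ is $\Omega$ or a half-cube.
- For a test, $c_{XW}=g_{Y_1}g_{Y_2}$. For both of its pairs $(Y,Y')$, $c_{YW}=g_{Y'}$ and $c_{Y'W}=g_Y$.
- In (B5), $c_{VX}=c_{VY}=\sqrt\varepsilon$ and $c_{VY'}=\sqrt\varepsilon\,g_{Y'}$.

No pair is assigned twice. All coefficients have absolute value at most $8\sqrt\varepsilon$, so the density is positive for a small $\varepsilon$ independent of $P$ and $r$.

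Statements (B1), (B2), (B3) and (B5) follow by substitution. In particular, $X\perp F\mid Y$ is the identity $\varepsilon^2=\varepsilon P(G)\cdot\varepsilon/P(G)$.

For a test of the first kind, (B4) holds because $g_{Y_1}g_{Y_2}=g_{Y_3}g_{Y_4}$. For a test of the second kind, $g_{Y_2}=g_{Y_4}=\varepsilon$, so averaging commutes with both products. The two averages are $\varepsilon^2P(G\mid k_I)$ and $\varepsilon^2P(H\mid k_I)$, which agree because $P$ is a solution. □

### 4.2 Screens

For each pair of sources we need a variable which screens it off from $K$ and is generated from the sources alone. An exact copy of the pair would do, but would violate positivity. The relation $q(a)q(\bar a)=\gamma$ provides a positive substitute, because it allows $1/q(a)$ to be estimated without bias from other pairs of the group.

LEMMA 6 There is a strictly positive kernel $L(c\mid a_1,\dots,a_5)$, with all arguments in $\{0,1\}^2$, having the following property. Let $A_1,\dots,A_5$ be independent with a common distribution $q$ satisfying $q(a)q(\bar a)=\gamma$ for all $a$, and draw $Q$ from $L(\,\cdot\mid A_1,\dots,A_5)$. Then the conditional distribution of $A_1$ given $Q$ does not depend on $q$.

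Proof: Put $\eta=\gamma/8$. For $c\ne a_1$ define
$$L(c\mid a_1,\dots,a_5)=\frac{\eta}{(1-4\eta)\gamma}\,\bigl(\gamma-\eta+1[a_2=c,\ a_3\ne\bar c]\bigr)\bigl(\gamma+1[a_4=\bar a_1,\ a_5\ne a_1]\bigr).$$
These three numbers are positive and their sum is less than $1/2$. Assign the remaining probability to $c=a_1$.

Given $A_1=a$, the two brackets are independent. Their expectations are $q(c)-\eta$ and $q(\bar a)=\gamma/q(a)$. Put $w(c)=(q(c)-\eta)/(1-4\eta)$, so that $\sum_cw(c)=1$. Then
$$P(A_1=a,Q=c)=\eta\,w(c)\qquad\text{for }c\ne a,$$
$$P(A_1=a,Q=a)=q(a)-\eta\,(1-w(a))=(1-3\eta)\,w(a).$$
Thus $P(A_1=a\mid Q=c)$ equals $1-3\eta$ if $a=c$, and $\eta$ otherwise. □

### 4.3 The model

THEOREM 1 Let $D$ be the profile of a uniform sequence. There are a list $\mathcal L$ of statements over $p$ wide and finitely many binary variables, and a constant $c_0$, such that every model $\mathcal M$ with $\mathcal L\subset\mathcal M\subset pos(\mathcal L)$ satisfies
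$$p(r-1)+D(r)\ \le\ d^+(r)\ \le\ d(r)\ \le\ p(r-1)+D(r)+c_0\qquad\text{for all }r\ge2 .$$
The list can be computed from the algorithm producing the sequence and its time bound. Conversely, for every model and every choice of wide variables, $d$ and $d^+$ are profiles of uniform sequences.

Proof: The converse is Lemma 1. For the direct part, take the event system given by Lemmas 2 and 3. Let $n$ be an odd number, chosen below. The variables are $K$, $S$, $n$ blocks for each source, and two binary variables $Q_e$ for each pair $e$. Let $T$ consist of the variables $F$ and $Z$ of all blocks. The list $\mathcal L$ contains the statements of all blocks and the following ones.

(M1) $K_i\perp K\setminus\{K_i\}$ for every $i$.

(M2) $j\perp(K\setminus K_{I_j})(S\setminus\{j\})\mid K_{I_j}$ for every source $j$.

(M3) $N\setminus KS\perp K\mid S$.

(M4) Each block is independent of the union of the other blocks given $S$.

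(M5) $Q_e\perp K\mid T$ and $e\perp K\mid Q_e$ for every pair $e$.

A distribution complying with $\mathcal M$ satisfies $\mathcal L$, and a positive distribution satisfying $\mathcal L$ complies with $\mathcal M$. It therefore suffices to prove both bounds for $\mathcal L$.

*Upper bound.* Let $P$ satisfy $\mathcal L$. By (M1) and (M2), its marginal on $KS$ has the form (1). By (M3), $P$ is determined by this marginal and by the conditional distribution of the remaining variables given $S$. The latter has a number of entries independent of $r$.

Suppose that $FZ\perp S$ fails in some block. By Lemma 4, the marginal on $KS$ is a solution of the event system, up to finitely many relabellings. By Lemmas 3 and 2, such marginals have dimension at most $p(r-1)+D(r)+1$.

Otherwise $FZ\perp S$ holds in every block. Then (M4) gives $T\perp S$, and (M3) gives $T\perp K$. The statements (M5) give first $Q_e\perp K$ and then $e\perp K$. The coins have empty scope, so all the $\theta_j$ are constant. Such marginals have dimension at most $p(r-1)+|S|$.

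*Lower bound.* If $D(r)=0$, use Lemma 1. Otherwise, by Lemmas 2 and 3, it suffices to extend every regular solution to a positive distribution satisfying $\mathcal L$.

Given $(k,x)$, draw the blocks independently by Lemma 5, using the index $j$ in the $n$ blocks assigned to the source $j$. Put $\hat x_j=1$ if $FZ=1$ in a majority of these blocks, and $\hat x_j=0$ otherwise. The stochastic matrix $\Lambda_n(x,\hat x)=P(\hat x\mid x)$ depends only on $\varepsilon$ and $n$. It tends to the identity matrix as $n\to\infty$.

For a pair $e$, choose four other pairs of its group. Lemma 6, with $e$ as the first argument, gives a positive stochastic matrix $L_e(x,c)$. Fix $n$ so large that $\Lambda_n$ is invertible and all the matrices $L'_e=\Lambda_n^{-1}L_e$ are positive. Their rows sum to one. This choice depends neither on $r$ nor on the solution.

Draw the $Q_e$ independently from $L'_e(\hat x,\cdot)$. The resulting distribution is positive. It satisfies the block statements and (M1)–(M4) by construction. Since $\hat x$ is a function of $T$, it satisfies $Q_e\perp K\mid T$. Finally,
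$$P(Q_e=c\mid k,x)=(\Lambda_nL'_e)(x,c)=L_e(x,c).$$
By regularity and Lemma 6, the distribution of $e$ given $Q_e$ and $k$ does not depend on $k$. This is $e\perp K\mid Q_e$.

All steps, including the construction of $\varphi$ and the choices of $\varepsilon$ and $n$, are effective. □

## 5 RATES OF GROWTH

Let $f$ be a polynomially bounded function with non-negative integer values, computable in time polynomial in its argument. The cubes $\Sigma_m=[0,1]^{f(m)}$ form a uniform sequence. Theorem 1 therefore gives a model for which both $d(r)$ and $d^+(r)$ equal
$$pr+\max_{2\le m\le r}f(m)+O(1).\tag{5}$$
For instance, the dimension can be $r^\pi+O(r)$ or $r\log r+O(r)$.

### 5.1 Exponents

THEOREM 2 For a real number $\alpha$ the following conditions are equivalent.

(i) Some model over wide and binary variables has $d(r)=r^{\alpha+o(1)}$.

(ii) Some model over wide and binary variables has $d^+(r)=r^{\alpha+o(1)}$.

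(iii) $\alpha\ge1$, and $\alpha$ is the limit of a computable sequence of rational numbers.

Proof: The functions $d$ and $d^+$ are computable and at least $r-1$. Thus each of (i) and (ii) implies (iii).

Assume (iii). We may take all terms of the sequence in $[1,b]$ for an integer $b$. Run a program listing the sequence for $m$ steps. Let $\alpha_m$ be the last term produced, or $1$ if there is none. Then $\alpha_m\to\alpha$. The function
$$f(m)=2^{\lfloor\alpha_m\lfloor\log_2m\rfloor\rfloor}$$
is computable in time polynomial in $m$, is at most $m^b$, and equals $m^{\alpha+o(1)}$. Now (5) gives (i) and (ii). □

No rate of convergence is required in (iii), so non-computable exponents occur. An exponent also need not exist. Let $f(m)=m^2$ when $m$ is a tower of twos, and $f(m)=0$ otherwise. By (5), $\log d^+(r)/\log r$ then has lower limit $1$ and upper limit $2$.

### 5.2 Calculation from a generator

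DEFINITION 6 A non-empty set $J\subset N$ is *free* in $\mathcal M$ if there is no statement $A\perp B\mid C$ in $\mathcal M$ such that $J\subset ABC$ and $J$ meets both $A$ and $B$. The *parameter count* of $\mathcal M$ is $\sum_{J\text{ free}}\prod_{i\in J}(r_i-1)$, where $r_i$ is the number of states of $i$.

This counts the log-linear interactions which no statement sets to zero in its marginal. It equals $d^+(r)$ for models of undirected and of acyclic directed graphs. In general one might expect it to be an upper bound, since it ignores repeated constraints on the same interaction.

THEOREM 3 Fix an integer $b\ge2$ and consider models over wide and binary variables.

(i) There is a model with parameter count $O(r)$ and $d^+(r)=r^b+O(r)$.

(ii) No algorithm, given a list of statements and the set of wide variables, distinguishes $d^+(r)=\Theta(r)$ from $d^+(r)=\Theta(r^b)$, even when one of the two is known to hold. The same is true for $d$.

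Proof: For (i), use (5) with $f(m)=m^b$. We check that no set $J$ meeting $K$ with $|J|\ge2$ is free. If $J\not\subset KS$, use (M3). If $J\subset K$, use (M1). If $J\subset KS$ contains two sources or a coin, use (M2). In the remaining case $J$ contains exactly one source, which lies in a pair $e$, and we use $e\perp K\mid Q_e$. So the count is $p(r-1)+O(1)$.

For (ii), take a Turing machine. Put $f(m)=m^b$ if it halts within $m$ steps, and $f(m)=0$ otherwise. The list of Theorem 1 is computable from the machine. By (5), its order of growth tells whether the machine halts. □

## 6 CONCLUSIONS

For models over binary and $r$-valued variables, the dimension functions have been characterized up to a linear term, and the growth exponents exactly. Positivity of the distributions changes neither answer. A generator suffices to compute the dimension for each fixed $r$, as envisaged in [16], but no algorithm extracts its order of growth. Two questions remain.

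### 6.1 Equal numbers of states

The binary variables are used in an essential way. They give the product rule (3), and they keep the contribution of the blocks bounded. We have not proved an analogue of Theorem 1 for the case in which every variable has $r$ states.

### 6.2 Models of small complexity

The lists constructed here are very long, and we have not tried to shorten them. It would be interesting to find the least complexity, in the sense of [16], at which $d^+$ can have a non-integer exponent or exceed the parameter count. Below that threshold a general method of calculation may still exist.
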